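# Why Do Shallow Words Collide? An Elementary Proof of the Exact Best-of-K Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can two systems share every depth-$B$ correctness pattern and still differ at Best-of-$K$ by the full amount their rank accuracies allow? Anonymous (2027) derives this fact from a cancellation theorem in quantum control. We give a direct proof. The two extremal responses trace staircases that are inscribed in one ellipse and have the same endpoints. On this ellipse, every polynomial of degree at most $B$ separates into a function of each coordinate. Word probabilities can therefore be integrated one letter at a time, by formulas that hold on both staircases. Polynomial division then gives the exact ambiguity and minimax radius, and the width of the ellipse gives the quadratic prediction range. The proof covers the whole theorem and uses only elementary calculus, probability and trigonometry.

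## 1 Introduction

A depth-$B$ evaluation sorts $B$ candidates by score and records which are correct. Theorem 3.1 of Anonymous (2027) determines how much the law of this binary word leaves open about Best-of-$K$ success. The answer is the $L^1$ distance from $Ku^{K-1}$ to the polynomials of degree below $B$.

The hard step is attainment. A response with only $B$ switches must match its complement on all $2^B$ words. The original proof reduces these equalities to the universality of Uhrig's pulse sequence, which it cites from Yang & Liu (2008).

We prove them by drawing the responses. As the score percentile increases, move right where the response is low and up where it is high. For the extremal pair, every corner of both paths lies on one ellipse.

Integrating in the horizontal direction leaves a free function of $y$, and integrating vertically leaves a free function of $x$. Up to degree $B$, this freedom suffices to make the two primitives agree on the ellipse, hence at every corner. Each word probability then depends only on the endpoints of the path, which the two responses share.

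## 2 Related Work

**Word laws and exact ambiguity.** The theorem, its attaining pair, and the strategy of matching an approximation bound with a collision belong to Anonymous (2027). So do the affine forecast and the lower estimate of the ambiguity that we reprove below. That paper also represents responses by paths, following Hàn et al. (2021) and Chang et al. (2017). The extremal role of Chebyshev signs in $L^1$ approximation is classical (Pinkus, 1989).

**From harmonics to polygons.** The switches are the pulse times of Uhrig (2007). Yang & Liu (2008) expand a square wave in a Fourier series and track frequencies and parities through nested integrals; Uhrig & Lidar (2010) give the detailed case analysis. Jiang & Imambekov (2011) represent integration by matrices on piecewise polynomials and analyze a walk in a sine basis.

The shortest earlier argument we know is the polygon cancellation of Murota et al. (2026, Lemma 1), developed for product formulae. It embeds an alternating product of noncommutative series in a rotating family, collapses the product at special angles, and counts the zeros of each coefficient. Applied to $e^{zX}e^{-zY}$, it yields the collision once word laws are encoded as products of exponentials. Our induction works on the two word integrals themselves. It needs no generating series, inverses, auxiliary family or zero count.

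**Staircases in conics.** Alternating horizontal and vertical chords, and boundary data of the form $\varphi(x)-\psi(y)$, come from the Dirichlet problem for the vibrating string (John, 1941). Burskii & Zhedanov (2009) survey the case of an ellipse, and Magnus (1988) builds difference lattices from such chords on conics. Lemma A.1 is an elementary instance of this theory. Its nonresonance condition plays the role of the frequency condition of Yang & Liu. Our contribution is to use it to construct word integrals, a use we have not seen elsewhere.

## 3 Exact limits from one ellipse

### 3.1 Responses, words and deployment targets

A response is a measurable function $\eta:[0,1]\to[0,1]$. Candidates have iid uniform percentiles, and a candidate at percentile $u$ is independently correct with probability $\eta(u)$. Sorting $m$ candidates by increasing percentile gives a word $w\in\{0,1\}^m$ with probability

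$$p_m(\eta)_w=m!\int_{0<u_1<\cdots<u_m<1}\prod_{i=1}^m\eta(u_i)^{w_i}\bigl(1-\eta(u_i)\bigr)^{1-w_i}\,du_{1:m}. \tag{1}$$

Best-of-$K$ success is $\theta_K(\eta)=\int_0^1 f_K\eta$, where $f_K(u)=Ku^{K-1}$. With $\mathcal P_d$ the polynomials of degree at most $d$, put

$$\Omega^{\rm sig}_{B,K}=\sup_{p_B(\eta)=p_B(\tilde\eta)}|\theta_K(\eta)-\theta_K(\tilde\eta)|,\qquad \Delta_{B,K}=\inf_{v\in\mathcal P_{B-1}}\|f_K-v\|_1 .$$

The exact-record minimax radius is $R_{B,K}=\inf_{\hat\theta}\sup_\eta\mathbb E|\hat\theta(p_B(\eta))-\theta_K(\eta)|$, where forecasts may be randomized. The fixed-error horizon is $C_\epsilon(B)=\sup\{K:R_{B,K}\le\epsilon\}$. Finally, let $h_B(u)=\operatorname{sgn}U_B(2u-1)$, where $U_B$ is the Chebyshev polynomial of the second kind.

**Theorem 3.1 (Exact word ambiguity; Anonymous, 2027).** *For all integers $B,K\ge1$,*

$$\Omega^{\rm sig}_{B,K}=\Delta_{B,K},\qquad R_{B,K}=\Delta_{B,K}/2. \tag{2}$$

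*For $|t|\le1/2$, the responses $\eta_t=1/2+th_B$ satisfy*

$$p_m(\eta_t)=p_m(\eta_{-t})\quad(m\le B),\qquad \theta_K(\eta_t)-\theta_K(\eta_{-t})=2t\Delta_{B,K}. \tag{3}$$

*For $0<\epsilon<1/2$, the horizon is $\Theta_\epsilon(B^2)$. Explicitly,*

$$\epsilon^2(B+1)^2\le C_\epsilon(B)\le(B+1)^2\log\frac{2}{1-2\epsilon}. \tag{4}$$

**Two staircases, one formula.** Appendix A.1 inscribes both paths in an ellipse. Appendix A.2 shows by induction that each partial word integral is one polynomial on all horizontal edges and another on all vertical edges, and that these agree on the ellipse. Evaluation at the common endpoint gives the collision. Appendices A.3 and A.4 deduce the remaining claims.

### 3.2 Which steps become simpler

Table 1 compares the complete arguments. Substituting polygon cancellation into the original proof would replace its first row. The ellipse handles that row and also supplies the main estimate in the last.

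Table 1: Ingredients of the two proofs.

| Step | Anonymous (2027) | This proof |
|---|---|---|
| Equal word laws | Odd-order expansion, reduction to simplex integrals, and the Yang–Liu theorem | One induction on word length |
| $h_B\perp\mathcal P_{B-1}$ | Square-wave harmonics | Read off from the collision |
| Sign of the residual | Interpolation remainder | Polynomial division |
| Minimax radius | Weak-star compactness of fibres | An explicit forecast |
| Horizon | Variation of a transformed kernel, and an alternating sum | Width of the ellipse, and length of the last edge |

## 4 What else the induction gives

The same induction accepts polynomial weights. Write $z_B(u)=\int_0^u h_B$.

**Proposition 4.1 (Polynomial weights).** *For $1\le i\le m$ and $\sigma\in\{-1,1\}$, let $\rho_i(u,z,\sigma)$ be a polynomial in $(u,z)$ of total degree at most $d_i\ge0$. If $\sum_i(d_i+1)\le B$, then*

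$$\int_{0<u_1<\cdots<u_m<1}\prod_{i=1}^m\rho_i\bigl(u_i,\pm z_B(u_i),\pm h_B(u_i)\bigr)\,du_{1:m}$$

*has the same value when all signs are $+$ as when all are $-$.*

**Ordered cancellation and slope-bounded collisions.** Take $\rho_i=\sigma u^{d_i}$ with $m$ odd. The integral equals its own negative and so vanishes. This is the Yang–Liu identity on which the original proof rests.

Next apply the proposition at depth $2B$ with every $d_i=1$. For $0<L\le1$, the responses $1/4+Lu/2\pm(L/4)z_{2B}$ then have equal depth-$B$ word laws. This is the collision behind the slope-bounded lower bound in Theorem 4.2 of Anonymous (2027). Appendix A.5 proves the proposition, which is not needed for Theorem 3.1.

## 5 Discussion and Limitations

Shallow words collide because low-order integrals along inscribed staircases depend only on the endpoints. The prediction range is quadratic because the ellipse containing those staircases has width of order $1/B$.

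The result concerns exact word laws under one common response. We do not revisit the finite-sample, numerical-score or score-sharing theorems of Anonymous (2027), and the constants in (4) are not optimized. The polygon lemma of Murota et al. (2026) is itself short and applies to arbitrary formal series. Our advantage over that route lies in needing no algebraic encoding and in obtaining the collision and the horizon from one construction.

## AI Use Statement

A language model developed and wrote this paper. The proofs have not been formally verified, and none relies on computation.

## A Complete proofs

Put $n=B+1$, $\beta=\pi/(2n)$ and $a_j=\sin^2(j\beta)$ for $0\le j\le n$. The zeros of $U_B(2u-1)$ are $a_1,\dots,a_B$, so

$$h(u):=h_B(u)=\operatorname{sgn}\prod_{j=1}^B(u-a_j),\qquad h=(-1)^{n-j}\ \text{ on }(a_{j-1},a_j).$$

### A.1 An ellipse and two inscribed staircases

Let $\mathcal E$ be the ellipse parametrized by

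$$E(s)=(x,y)=-\frac{\bigl(\cos(s-\beta),\ \cos(s+\beta)\bigr)}{4\cos\beta}.$$

On it,

$$x+y=-\tfrac12\cos s,\qquad y-x=\tfrac12\tan\beta\,\sin s. \tag{5}$$

Set $s_j=(-1)^{n-j}\,2j\beta$. Let $\gamma_+:[0,1]\to\mathbb R^2$ be the path with $\gamma_+(a_j)=E(s_j)$ that is affine on each $[a_{j-1},a_j]$. By (5), $x+y=u-1/2$ at its corners, hence along the whole path.

On the $j$th edge, $s_{j-1}+s_j=2\beta h$. Since cosine is even, $x$ is constant on this edge if $h=1$, and $y$ is constant if $h=-1$. Thus $\gamma_+$ moves at unit speed, up where $h=1$ and right where $h=-1$.

Let $\gamma_-$ be $\gamma_+$ with its coordinates exchanged. Its corners are the points $E(-s_j)$. Both paths therefore have all corners on $\mathcal E$, start at $E(0)$, and end at $E(\pi)=E(-\pi)$.

**Lemma A.1 (Separation on the ellipse).** *A polynomial $D(x,y)$ of total degree at most $m\le B$ agrees on $\mathcal E$ with $\varphi(x)-\psi(y)$ for some $\varphi,\psi\in\mathcal P_m$.*

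*Proof.* The function $D(E(s))$ is a linear combination of $1$, $\cos ks$ and $\sin ks$ with $1\le k\le m$. By the multiple-angle formula, $\cos k(s-\beta)$ is a polynomial of degree $k$ in $x$, and $\cos k(s+\beta)$ is one in $y$. Their sum and difference are $2\cos k\beta\cos ks$ and $2\sin k\beta\sin ks$. Neither coefficient vanishes, because $0<k\beta<\pi/2$. □

### A.2 Equality of the word laws

Fix $|t|\le1/2$. Let $F^\pm_w(u)$ be the integral in (1) for $\eta_{\pm t}$, without the factor $m!$ and with upper limit $u$ in place of $1$. For the empty word, set $F^\pm_\varnothing=1$.

For either sign, $\eta_{\pm t}$ equals $1/2-t$ on the horizontal edges of $\gamma_\pm$ and $1/2+t$ on its vertical edges. Appending a letter $b$ to $w$ therefore gives the continuous function determined by

$$F^\pm_{wb}(0)=0,\qquad (F^\pm_{wb})'=\begin{cases}c\,F^\pm_w&\text{on horizontal edges},\\ (1-c)\,F^\pm_w&\text{on vertical edges},\end{cases} \tag{6}$$

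where $c=1/2+(-1)^b t$ is the same for both paths.

**Lemma A.2 (One formula for both staircases).** *For every word $w$ of length $m\le B$, there are polynomials $H_w(x,y)$ and $V_w(x,y)$ of total degree at most $m$ that agree on $\mathcal E$ and satisfy, for both signs,*

$$F_w^\pm=H_w\circ\gamma_\pm\ \text{ on horizontal edges},\qquad F_w^\pm=V_w\circ\gamma_\pm\ \text{ on vertical edges}.$$

*Proof.* Take $H_\varnothing=V_\varnothing=1$. Suppose the claim holds for a word $w$ of length $m<B$, and append $b$. Choose polynomials $P,Q$ of degree at most $m+1$ with

$$\partial_xP=cH_w,\qquad \partial_yQ=(1-c)V_w .$$

Lemma A.1 gives $\varphi,\psi\in\mathcal P_{m+1}$ with $P-Q=\varphi(x)-\psi(y)$ on $\mathcal E$. Hence

$$H_{wb}=P+\psi(y),\qquad V_{wb}=Q+\varphi(x)$$

agree on $\mathcal E$. Subtract a common constant so that both vanish at $E(0)$.

Along either path, evaluate $H_{wb}$ on horizontal edges and $V_{wb}$ on vertical edges. The resulting function starts at zero and is continuous, because every corner lies on $\mathcal E$. It has the derivative in (6), because $\psi(y)$ is constant on horizontal edges and $\varphi(x)$ is constant on vertical ones. It is therefore $F^\pm_{wb}$. □

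Both paths end at $E(\pi)$, where $H_w=V_w$. Consequently

$$p_m(\eta_t)_w=m!\,H_w(E(\pi))=p_m(\eta_{-t})_w\qquad(m\le B). \tag{7}$$

### A.3 Exact width and minimax radius

**Words determine low moments.** For $k\le B$, keeping a uniformly random set of $k$ positions in a depth-$B$ word produces a depth-$k$ word. Its last letter has mean $\theta_k(\eta)=k\int u^{k-1}\eta$. Thus $p_B(\eta)$ determines $\int v\eta$, linearly, for every $v\in\mathcal P_{B-1}$.

If $p_B(\eta)=p_B(\tilde\eta)$, it follows for every such $v$ that

$$|\theta_K(\eta)-\theta_K(\tilde\eta)|=\Bigl|\int(f_K-v)(\eta-\tilde\eta)\Bigr|\le\|f_K-v\|_1 .$$

Hence $\Omega^{\rm sig}_{B,K}\le\Delta_{B,K}$. By (7), $h=\eta_{1/2}-\eta_{-1/2}$ is a difference of responses with equal word laws. So $\int vh=0$ for $v\in\mathcal P_{B-1}$, and $\int f_Kh\le\Omega^{\rm sig}_{B,K}$.

**Division gives the matching approximant.** Write

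$$f_K(u)=q(u)\prod_{j=1}^B(u-a_j)+r(u),\qquad r\in\mathcal P_{B-1}.$$

The quotient of $u^k$ by $u-a$ is $u^{k-1}+au^{k-2}+\dots+a^{k-1}$. Taking the quotient by each $u-a_j$ in turn therefore preserves nonnegativity of the coefficients. Hence $q\ge0$ on $[0,1]$, with $q=0$ when $K\le B$, and $|f_K-r|=(f_K-r)h$. We obtain

$$\Omega^{\rm sig}_{B,K}\le\Delta_{B,K}\le\|f_K-r\|_1=\int(f_K-r)h=\int f_Kh\le\Omega^{\rm sig}_{B,K}. \tag{8}$$

Equality holds throughout. In particular, $\theta_K(\eta_t)-\theta_K(\eta_{-t})=2t\int f_Kh=2t\Delta_{B,K}$, which completes (3).

**An affine forecast attains the radius.** The forecast $\int r\eta+\frac12\int(f_K-r)$ depends only on $p_B(\eta)$. Its error is

$$\Bigl|\int(f_K-r)\bigl(\eta-\tfrac12\bigr)\Bigr|\le\Delta_{B,K}/2 .$$

Conversely, any forecast has the same law under $\eta_{1/2}$ and $\eta_{-1/2}$, whose targets differ by $\Delta_{B,K}$. By the triangle inequality, one of its two expected errors is at least $\Delta_{B,K}/2$. This completes (2).

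### A.4 The quadratic horizon

**The ellipse is thin.** Along $\gamma_+$ we have $u=x+y+1/2$ and $z_B(u)=y-x$. By (5), the equation of $\mathcal E$ in these coordinates is $z^2=u(1-u)\tan^2\beta$. Chords stay inside an ellipse, so

$$|z_B(u)|\le\tan\beta\,\sqrt{u(1-u)} .$$

For $K\ge2$, equation (8), integration by parts and Cauchy–Schwarz give

$$\Delta_{B,K}=-\int f_K'z_B\le\tan\beta\Bigl(\int uf_K'\Bigr)^{1/2}\Bigl(\int(1-u)f_K'\Bigr)^{1/2}=\sqrt{K-1}\,\tan\beta .$$

The bound also holds for $K=1$, where $\Delta_{B,1}=0$.

**The last edge dominates at large budgets.** Since $h=1$ above $a_B=1-\sin^2\beta$ and $h\ge-1$ elsewhere, $\Delta_{B,K}=\int f_Kh\ge1-2a_B^K$.

As $\beta=\pi/(2n)\le\pi/4$, we have $\sin\beta\ge1/n$ and $\tan\beta\le2/n$. Therefore

$$\tfrac12-e^{-K/n^2}\le R_{B,K}\le\frac{\sqrt{K-1}}{n}.$$

Every $K\le1+\epsilon^2n^2$ meets tolerance $\epsilon$, and every $K>n^2\log\frac{2}{1-2\epsilon}$ fails it. This proves (4), also when the horizon is required to cover all smaller budgets, and completes the proof of Theorem 3.1. □

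### A.5 Proof of Proposition 4.1

Along $\gamma_\pm$, we have $(u,\pm z_B)=(x+y+\frac12,\,y-x)$, while $\pm h$ equals $-1$ on horizontal edges and $1$ on vertical edges. In step $i$ of the induction for Lemma A.2, replace the constants $c$ and $1-c$ by the polynomials

$$\rho_i\bigl(x+y+\tfrac12,\ y-x,\ -1\bigr)\qquad\text{and}\qquad\rho_i\bigl(x+y+\tfrac12,\ y-x,\ 1\bigr).$$

This step raises the degree by at most $d_i+1$. All degrees stay at most $B$, so Lemma A.1 applies at every step. Evaluating at $E(\pi)$ gives the same value on both paths. □
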